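\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[algo2e,ruled]{algorithm2e}
\setlist{nosep,leftmargin=3em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\lam}{\lambda}
\newcommand{\V}{\mathcal V}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Clip}{\operatorname{Clip}_C}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ba}{\mathbf a}

\begin{document}
\title{Last-iterate privacy of cyclic DP-SGD:\\ amplification for every batch and the exact large-batch limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
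\maketitle

\begin{abstract}
Privacy amplification by iteration protects a record with the noise that is added after the record is used. When differentially private stochastic gradient descent (DP-SGD) reads its data in a fixed cyclic order, no such noise follows the last batch. The resulting R\'enyi differential privacy (RDP) bounds, including that of Kong and Ribero for clipped nonconvex composite losses, therefore never fall below the cost of one unamplified Gaussian step.

We show that, if the regularizer is smooth, a record is also protected by the noise added before it is used. For $E$ passes over $\ell$ batches, stepsize $\lam$, and $M$-smooth losses and regularizer, every record pays $O(E/\ell+E\lam M)$ times the cost of one step, plus an explicit remainder governed by the Frobenius norm of the per-example Hessians. The bound allows clipping and nonconvexity, and the remainder is necessary up to a logarithm. We also determine the exact worst-case RDP in the large-batch limit at a fixed noise multiplier, both for smooth regularizers and for arbitrary convex ones. It is the value of a quadratic program.
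\end{abstract}

\section{Introduction}

Differentially private stochastic gradient descent (DP-SGD) trains a model by clipping per-example gradients and adding Gaussian noise at each step \cite{ACG}. Implementations often read the data in a fixed order and publish only the final model. Amplification by subsampling is then unavailable, and any gain over composition has to come from hiding the intermediate iterates.

Kong and Ribero \cite{KR} analyzed this variant for weakly convex smooth losses with a convex regularizer. Measure privacy loss in units of the R\'enyi cost of one Gaussian step. After $E$ passes over $\ell$ batches, their main bound \cite[Theorem~2.3]{KR} is $2+2E\theta$. Here $\theta\ge1/2$ if gradients are clipped, and $\theta=1/\ell$ in the best case of convex losses without clipping. A constant term is also present in the cyclic bounds of \cite{YS,BSA}. It pays for the last batch, and when $E\ll\ell$ it is much larger than the amplified term $E/\ell$.

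This work determines when the constant term can be removed and what replaces it. We give:
\begin{itemize}
\item[(i)] a nonasymptotic bound for smooth regularizers, such as weight decay or no regularizer, which amplifies the privacy of every record, including those in the last batch (Theorem~\ref{thm:main}(b));
\item[(ii)] for arbitrary convex regularizers, a bound with the optimal expansion constant $1+O(\lam M)$ for the clipped step, in place of the constant of \cite{KR}, which is at least $\sqrt2$ (Theorem~\ref{thm:main}(a));
\item[(iii)] lower bounds showing that both results are exact, including constants, as the batch size $b$ grows (Theorem~\ref{thm:exact}). For (i) this holds in dimension $o(b^2)$ and can fail in dimension of order $b^2$ (Theorem~\ref{thm:frob}).
\end{itemize}

\subsection{Background}

\noindent\textbf{Problem of interest}.
The training objective is
\[
\min_{x\in\R^n}\ \frac1k\sum_{i=1}^k f_i(x)+h(x),
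\]
where $f_i$ is the loss of the $i$-th record and the convex regularizer $h$ does not depend on the data.

\medskip
\noindent\textbf{Notation}.
We write $[T]=\{1,\dots,T\}$, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $D\psi$ for the Jacobian of $\psi$. The map $\Clip$ is the projection onto the ball $\{\|y\|\le C\}$, and $\prox_{\lam h}(y)$ is the minimizer of $\lam h+\frac12\|\cdot-y\|^2$. Both maps are firmly nonexpansive. For $\alpha>1$, the R\'enyi divergence is $D_\alpha(P\|Q)=(\alpha-1)^{-1}\log\Ex_P[(dP/dQ)^{\alpha-1}]$. Two datasets are neighbors if they differ in one record. An algorithm is $(\alpha,\varepsilon)$-RDP if its output laws on any two neighbors have divergence at most $\varepsilon$. With $\Phi$ the standard normal distribution function,
\[
\delta_\mu(\varepsilon):=\Phi(\mu/2-\varepsilon/\mu)-e^\varepsilon\Phi(-\mu/2-\varepsilon/\mu)
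\]
is the $(\varepsilon,\delta)$ curve of a Gaussian mechanism whose ratio of sensitivity to noise is $\mu$. For $L\ge1$ and an integer $r\ge1$, put $\theta_L(r):=1/\sum_{j=0}^{r-1}L^{-2j}$. The identity $\theta_L(r)=1-L^{-2}+L^{-2r}\theta_L(r)$ gives
\begin{equation}\label{eq:theta}
\max\{1/r,\ 1-L^{-2}\}\le\theta_L(r)\le 1/r+1-L^{-2}.
\end{equation}

\noindent\textbf{DP-SGD variant}.
We study Algorithm~\ref{alg}, which is the method of \cite{KR}. A pass consists of $\ell=k/b$ batches. We assume $T\ge\max\{\ell,2\}$ and set
\[
E:=\lceil T/\ell\rceil,\qquad \mu_0:=\frac{2\lam C}{b\sigma}.
\]
One step in isolation has R\'enyi cost $\alpha\mu_0^2/2$. The \emph{noise multiplier} is $z:=b\sigma/(\lam C)=2/\mu_0$.

\DontPrintSemicolon
\begin{algorithm2e}[ht]
\caption{Cyclic DP-SGD}\label{alg}
\KwIn{$\{f_i\}_{i=1}^k$, $h$, $X_0\in\dom h$, batch size $b$, stepsize $\lam$, clipping norm $C$, noise level $\sigma$}
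\For{$t=1,\dots,T$}{
$B_t\gets\{1,\dots,b\}+(b(t-1)\bmod k)$\;
define $A_t(x):=x-(\lam/b)\sum_{i\in B_t}\Clip(\nabla f_i(x))$\;
$X_t\gets\prox_{\lam h}(A_t(X_{t-1})+N_t)$, with $N_t\sim\mathcal N(0,\sigma^2I)$ drawn independently\;
}
\KwRet{$X_T$}
\end{algorithm2e}

\subsection{Outline of approach}

Call a step a \emph{visit} if its batch contains the record on which two neighbors differ. A visit displaces one run relative to the other. Privacy amplification by iteration (PABI) \cite{FMTT} cancels the displacement by shifting the later noise vectors, and pays for the sum of the squared shifts. We shift the earlier noise vectors as well. The difficulty is that the displacement depends on the iterate at the visit, and hence on the noise that we wish to shift.

\medskip
\noindent\textit{Predicting the displacement}. We steer toward the conditional expectation of the next displacement given the past. Each revision of this prediction is spread evenly over the steps that remain before the visit. The revisions are orthogonal, and the Gaussian Poincar\'e inequality bounds their variance by the Frobenius norm of the Hessian. Their total cost is a harmonic sum, so it grows only logarithmically in $\ell$.

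\medskip
\noindent\textit{Random shifts}. The size of our shift is random, and its worst-case value is too large to use. We bound its mean square under every law of the noise in terms of the relative entropy of that law. This gives both RDP and $(\varepsilon,\delta)$ guarantees while preserving the leading constant.

\medskip
\noindent\textit{Optimality}. The best division of the work between earlier and later steps is read off from the Lagrange multipliers of a quadratic program. The feasible points of the same program describe hard instances, which explains why the bounds match.

\subsection{Related work}

\noindent\textbf{Convex setting}.
PABI is due to Feldman, Mironov, Talwar and Thakurta \cite{FMTT}, who note that it does not amplify the last record. Balle et al.\ \cite{BBGG} track Lipschitz constants in the argument. Random stopping \cite{FMTT} and growing batches \cite{FKT} protect late records by changing the algorithm. Altschuler and Talwar \cite{AT}, Ye and Shokri \cite{YS}, and Bok, Su and Altschuler \cite{BSA} treat several cyclic passes. The Gaussian DP parameters in \cite[Section~4.2]{BSA} are all at least $\mu_0$, and the bound of \cite[Theorem~3.3]{YS} for the last batch is at least the cost of one step. For linear losses the output is explicit and all of the noise contributes. Steinke et al.\ \cite{SNG} propose the linear case as a heuristic for general losses.

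\medskip
\noindent\textbf{Nonconvex setting}.
After \cite{KR}, the closest work is that of Chien and Li \cite{CL}. They use the Lipschitz constant $1+\lam M$ for the clipped step and optimize the shifts, which again start only once the two runs have separated. Annamalai \cite{Ann} shows that, without restrictions on the loss, the last iterate can leak as much as the whole trajectory.

\medskip
\noindent\textbf{Ideas from other settings}.
Wang \cite{Wang} showed that earlier noise can hide a translation of the endpoint of a diffusion. Altschuler and Chewi \cite[Theorem~3.2]{AC} found the sharp discrete-time constant, which is $\theta_{1/c}(T)$ in the notation of Section~\ref{sec:main}. Their translation is independent of the noise, so their result does not apply to a gradient evaluated at the current iterate. Our rule for following a gradually revealed target is a discrete version of one from stochastic control \cite{BSV,BV}. The transport argument uses Talagrand's inequality \cite{Tal} and Marton's method \cite{Mar}. The planar calculation of the expansion constant is in the spirit of scaled relative graphs \cite{RHY}, and the good behavior of clipping on generalized linear losses was observed in \cite{SSTT}. Corrections that depend on per-example Hessians also arise for objective perturbation; see \cite{WA} and its references.

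\medskip
\noindent\textbf{Summary table}.
Table~\ref{tab} compares bounds that use neither a bounded domain nor strong convexity. Under those additional assumptions, the bounds of \cite{AT,YS,BSA,CL} and \cite[Theorem~2.2]{KR} stay bounded as $E\to\infty$. We do not address that regime.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Source & Bound on $D_\alpha/(\alpha\mu_0^2/2)$ & Restriction\\
\midrule
Composition & $E$ & none\\
\cite{KR} & $2+2E\theta_{\sqrt2L_\lam}(\ell)\ \ge\ 2+E$ & none\\
\cite{KR} & $2+2E\theta_{L_\lam}(\ell)$ & no clipping\\
PABI with the constant of \cite{CL} & $1+(E-1)\theta_{1+\lam M}(\ell)$ & none\\
\midrule
Theorem~\ref{thm:main}(a) & $1+(E-1)\theta_{L_*}(\ell)$ & none\\
Theorem~\ref{thm:main}(b), leading term & $(E+2)/\ell+2(E-1)(L_*-1)+2\lam(M+M_h)$ & smooth $h$\\
\bottomrule
\end{tabular}
\caption{Bounds for the worst record when $T=E\ell$ and the stepsize is small. The constants are defined in Section~\ref{sec:main}, apart from $L_\lam^2=1+2\lam m+\lam m^2/(M+m)$.}\label{tab}
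\end{table}

\noindent\textbf{Organization}.
Section~\ref{sec:main} states the results. Appendix~\ref{app:main} proves the upper bounds, using a deterministic lemma proved in Appendix~\ref{app:sched}. Appendix~\ref{app:lower} proves the lower bounds.

\section{Privacy bounds for DP-SGD}\label{sec:main}

Let $\{f_i\}$ and $\{f_i'\}$ differ only at the index $i^*$, and let $\{X_t\}$ and $\{X_t'\}$ be the corresponding iterates from a common point $X_0$. The set of visits is $\V:=\{t\in[T]:i^*\in B_t\}$, and $v_t$ is the indicator of $t\in\V$. Note that $|\V|\le E$, with equality if $T\in\V$. We always assume (A1) and (A2) below, and we say when (A3) is used.
\medskip
\begin{itemize}
\item[(A1)] $h$ is proper, convex and lower semicontinuous.
\item[(A2)] For some $0\le m\le M$ with $M>0$, every loss $f$ in either dataset is differentiable on an open convex set containing $\dom h$, and on that set
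\[
-\frac m2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac M2\|x-y\|^2 .
\]
\item[(A3)] $h$ is differentiable on $\R^n$, and $\nabla h$ is $M_h$-Lipschitz for some $M_h\in[0,\infty)$.
\end{itemize}
\medskip
Assumptions (A1)--(A2) are those of \cite{KR}, since $m\le M$ can be arranged by enlarging $M$.\footnote{In \cite{KR} the inequalities are imposed only on $\dom h$. This suffices here too if $\dom h$ has interior points and the gradients are continuous on it, because \eqref{eq:ball} then extends from the interior by continuity.} Let $M_F$ bound $\|\nabla^2f_{i^*}\|_F$ and $\|\nabla^2f'_{i^*}\|_F$ almost everywhere. This is not a further assumption, as $M_F=M\sqrt n$ is always valid. For a \emph{generalized linear} loss, meaning a function of a single linear form, $M_F=M$ is valid.

Two constants describe how much a step can expand and contract distances:
\begin{equation}\label{eq:Lc}
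L_*:=\begin{cases}
1+\lam m, & (M-m)(1+\lam m)\le2m,\\[3pt]
\sqrt{\dfrac{1+\lam mM/(M-m)}{1-\lam(M-m)/4}}, & \text{otherwise},
\end{cases}
\qquad\quad c:=\frac{1-\lam M}{1+\lam M_h}.
\end{equation}

\begin{proposition}\label{prop:lip}
Let $\lam M\le1$. Then $1+\lam m\le L_*\le1+\lam M$, and for every $t$:
\begin{itemize}
\item[(a)] $A_t$ is $L_*$-Lipschitz on $\dom h$;
\item[(b)] if each loss is either generalized linear or never clipped on $\dom h$, then $A_t$ is $(1+\lam m)$-Lipschitz on $\dom h$;
\item[(c)] if (A3) holds and $\lam M(2+\lam M_h)\le1$, then $A_t\circ\prox_{\lam h}-\Id$ is $(1-c)$-Lipschitz.
\end{itemize}
\end{proposition}

For convex losses, $L_*=(1-\lam M/4)^{-1/2}\approx1+\lam M/8$. Our bounds are stated in terms of
\begin{align}
\Gamma(L,c)&:=\max\left\{\frac{\big(\sum_{t\in\V}a_t\big)^2}{\sum_{t=1}^Ta_t^2}\ :\ a\ne0,\ \ c\,a_{t+1}\le a_t\le L\,a_{t+1}\ \ \forall t\in[T-1]\right\},\label{eq:Gamma}\\
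\overline\Gamma(L,c)&:=\frac{E+2}{\ell}+(E-1)(1-L^{-2})+1-c^2.\label{eq:Gbar}
\end{align}
Optimizing along rays shows that $\Gamma(L,c)$ is also the maximum of $2\sum_{t\in\V}a_t-\sum_ta_t^2$ over the same cone, so it can be computed by a convex quadratic program.

\begin{theorem}\label{thm:main}
Let $L=L_*$, or let $L=1+\lam m$ if both datasets are as in Proposition~\ref{prop:lip}(b).
\begin{itemize}
\item[(a)] If $\lam M\le1$, then for every $\alpha>1$,
\[
D_\alpha(X_T\|X_T')\le\frac{\alpha\mu_0^2}2\,\Gamma(L,0)\le\frac{\alpha\mu_0^2}2\big[1+(E-1)\theta_L(\ell)\big].
\]
The second inequality is an equality when $T\in\V$.
\item[(b)] Suppose (A3) holds and $\lam M(2+\lam M_h)\le1$. Put
\[
\rho:=\frac{2\lam M_F}b\sqrt{\log(2\ell)},\qquad
\mu:=\min\Big\{\mu_0\sqrt{\Gamma(L,c)}+\rho\sqrt E,\ \ \mu_0\sqrt{\overline\Gamma(L,c)}+\rho\Big\}.
\]
Then, for $1<\alpha<1+b/(16\lam M)$,
\begin{equation}\label{eq:main}
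D_\alpha(X_T\|X_T')\le\frac{\alpha\mu^2}{2\,[1-16(\alpha-1)\lam M/b]}.
\end{equation}
Moreover, for $\varepsilon\ge0$, $\delta_0\in(0,1)$ and every Borel set $S$,
\[
\Pb(X_T\in S)\le e^\varepsilon\,\Pb(X_T'\in S)+\delta_{\mu'}(\varepsilon)+\delta_0,\qquad
\mu':=\mu+\frac{4\lam M}b\sqrt{2\log(1/\delta_0)}.
\]
\end{itemize}
\end{theorem}

The second entry of the minimum does not depend on the position of the record. Its leading term is of the right order: $\Gamma\le\overline\Gamma$ always, and $\overline\Gamma\le9\Gamma$ when $T\in\V$ (Lemma~\ref{lem:sched}). The first entry has the exact leading constant, as the next result shows.

\begin{theorem}\label{thm:exact}
Fix $m,M,\lam,C,\ell,T,\V$, an order $\alpha>1$ and a noise multiplier $z>0$. For each $b$, let $k=b\ell$ and $\sigma=z\lam C/b$, and let $n=n(b)\ge3$.
\begin{itemize}
\item[(a)] Let $\lam M\le1$. With the supremum over all instances that satisfy (A1)--(A2) and have visit set $\V$,
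\[
\lim_{b\to\infty}\ \sup D_\alpha(X_T\|X_T')=\frac{\alpha\mu_0^2}{2}\,\Gamma(L_*,0).
\]
\item[(b)] Fix also $M_h\ge0$ with $\lam M(2+\lam M_h)\le1$, and let $n=o(b^2)$. With the supremum restricted to instances that satisfy (A3),
\[
\lim_{b\to\infty}\ \sup D_\alpha(X_T\|X_T')=\frac{\alpha\mu_0^2}{2}\,\Gamma(L_*,c).
\]
\end{itemize}
\end{theorem}

By part (a), the constant term cannot be removed for arbitrary convex regularizers. The last theorem shows that the remainder $\rho$ cannot be removed either.

\begin{theorem}\label{thm:frob}
Let $m=M$, $\lam M\le1$, $h=0$, $X_0=0$ and $T=\ell\ge2$. Let $r\in[n]$ satisfy $M\sqrt r\le C/\sigma$. There are neighbors satisfying (A2), with $M_F=M\sqrt r$, such that
\[
D_\alpha(X_T\|X_T')\ge\frac\alpha{800}\Big(\frac{\lam M_F}b\Big)^2\qquad\text{for }1<\alpha\le1+\frac b{\lam M}.
\]
\end{theorem}

Four consequences are worth recording. First, Theorem~\ref{thm:main}(a) is at most half of the bound of \cite[Theorem~2.3]{KR}, with or without clipping, because $L_*\le\sqrt2L_\lam$ and $1+\lam m\le L_\lam$ at the stepsizes allowed there.

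Second, part (b) gains an unbounded factor over every bound that has a constant term. If $\lam\to0$ with $z$ fixed, then $\rho\to0$ and the cone in \eqref{eq:Gamma} shrinks to the constant sequences. Hence the first entry of the minimum gives $(\alpha\mu_0^2/2)\,|\V|^2/T$ in the limit, which is the exact value for linear losses. For a finite example, take clipped convex losses, $h=0$, $n=10^6$, $\ell=b=10^3$, $T=10^4$, $z=1$ and $\alpha\le100$, and use only $M_F=M\sqrt n$. In the units of Table~\ref{tab}, the bound \eqref{eq:main} is below $0.07$ for $\lam M=10^{-2}$ and below $0.017$ for $\lam M=10^{-3}$. The bound of \cite{KR} is at least $12$, and PABI gives at least $1$.

Third, for convex generalized linear losses, such as logistic regression with clipping and weight decay, we may take $L=1$ and $M_F=M$. In every dimension and for every record,
\[
\mu\le\mu_0\sqrt{(E+2)/\ell+2\lam(M+M_h)}+(2\lam M/b)\sqrt{\log(2\ell)} .
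\]

Fourth, take $r=n=\lfloor(b/(z\lam M))^2\rfloor$ in Theorem~\ref{thm:frob}. As $b\to\infty$, the lower bound tends to $\alpha\mu_0^2/3200$, however small $\Gamma$ is. Thus $o(b^2)$ cannot be replaced by $O(b^2)$ in Theorem~\ref{thm:exact}(b). We do not know whether the logarithm in $\rho$ is needed, and we do not claim exactness at finite $b$.

\appendix

\section{Derivation of the upper bounds}\label{app:main}

We first treat general noisy iterations, then verify the required properties of the DP-SGD update, and finally combine the two.

\subsection{General operator analysis}

Let $\mathcal L(\eta,\eta_F)$ be the set of $\eta$-Lipschitz maps $\psi:\R^n\to\R^n$ with $\|D\psi\|_F\le\eta_F$ almost everywhere. We use three closure properties. Averages of translates of $\psi$ stay in the class. If $G$ is nonexpansive, then $G\circ\psi$ stays in the class, as one sees by comparing the Jacobians column by column. If $F$ is $L$-Lipschitz, then $\psi\circ F\in\mathcal L(L\eta,L\eta_F)$. This last property is the chain rule when $\psi$ is smooth, and follows in general by mollifying $\psi$ and taking a weak-$*$ limit of the Jacobians.

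Fix $0\le c<1\le L$ with $cL\le1$. From a deterministic $Y_0=Y_0'$, let
\[
Y_t=F_t(Y_{t-1})+N_t,\qquad Y_t'=F_t'(Y_{t-1}')+N_t,\qquad u_t:=F_t'-F_t .
\]
Write $N=(N_1,\dots,N_T)$, let $P$ be its Gaussian law, and let $\Psi$ be the map with $Y_T'=\Psi(N)$. A sequence is \emph{predictable} if its $t$-th term is a function of $N_1,\dots,N_{t-1}$. Consider the conditions
\begin{itemize}
\item[(F1)] $F_t$ and $F_t'$ are $L$-Lipschitz, and $\|u_t(y)\|\le sv_t$ for all $y$ and $t$;
\item[(F2)] $F_t'-\Id$ is $(1-c)$-Lipschitz for $t\ge2$, and $u_t\in\mathcal L(\eta,\eta_F)$ for all $t$.
\end{itemize}

\medskip
A \emph{schedule} is a pair of nonnegative sequences $(p_t,w_t)_{t=0}^T$ that vanish at $t=0$ and $t=T$ and satisfy, for $t\in[T]$,
\begin{equation}\label{eq:sched}
a_t:=v_t+Lp_{t-1}-p_t+w_t-cw_{t-1}\ge0,\qquad v_tw_t=0,\qquad w_{t-1}\le c\,(w_t+v_t).
\end{equation}
Its \emph{cost} is $\|a\|^2$. In units of $s$, the number $p_t$ is the displacement left over from past visits, and $w_t$ is the displacement built up in advance of the next visit. Let $E_w$ be the number of visits $\tau$ with $w_{\tau-1}>0$.

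In the rest of this subsection we fix a schedule and assume (F1) and (F2). If $w\equiv0$, then (F2) is never used and all statements hold with $\eta=\eta_F=0$.

For a visit $\tau$, let $\tau^-$ be the previous visit, or $0$ if there is none. The \emph{window} of $\tau$ is $(\tau^-,\tau]$, and it has at most $\ell$ steps. By \eqref{eq:sched}, $w$ vanishes from the last visit on, is nondecreasing on $[\tau^-,\tau)$, and satisfies $w_j\le c^{\tau-j}$ there. Define
\[
\psi_{\tau-1}:=u_\tau,\qquad \psi_{j-1}(y):=\Ex_P\,\psi_j(F_j(y)+N_j)\quad(\tau^-<j<\tau).
\]
The closure properties give $\psi_j\in\mathcal L(L^{\tau-1-j}\eta,L^{\tau-1-j}\eta_F)$. Since $cL\le1$,
\begin{equation}\label{eq:psi}
w_j\psi_j\in\mathcal L(\eta,\eta_F).
\end{equation}
For $t$ in the window and $\tau^-<j<\tau$, put
\begin{equation}\label{eq:e}
\hat u_t:=\psi_{t-1}(Y_{t-1}),\qquad \Delta_j:=\hat u_{j+1}-\hat u_j,\qquad e_t:=\sum_{\tau^-<j<t}\frac{w_j\Delta_j}{\tau-j}.
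\end{equation}
Thus $\hat u_t$ is the conditional expectation of $u_\tau(Y_{\tau-1})$ given $N_1,\dots,N_{t-1}$. After the last visit, put $\hat u_t=e_t=0$. In all cases $\|\hat u_t\|\le s$ and $u_t(Y_{t-1})=v_t\hat u_t$.

The first lemma constructs the shift of the noise.

\begin{lemma}\label{lem:shift}
There is a bounded predictable sequence $\xi$ such that $Y_T=\Psi(N+\xi)$ and $\|\xi_t+e_t\|\le sa_t$ for all $t$, for every value of $N$.
\end{lemma}

\begin{proof}
Let $\zeta_0=0$ and
\begin{equation}\label{eq:zeta}
\zeta_t:=\zeta_{t-1}+e_t+(w_t-w_{t-1})\hat u_t .
\end{equation}
We show, one window at a time, that $\|\zeta_t\|\le sw_t$. Suppose $\zeta_{\tau^-}=0$. For $t$ in the window,
\begin{equation}\label{eq:lag}
w_{t-1}\hat u_t-\zeta_{t-1}=(\tau-t+1)\,e_t .
\end{equation}
Indeed, both sides vanish at $t=\tau^-+1$, and if \eqref{eq:lag} holds at $t<\tau$, then
\[
w_t\hat u_{t+1}-\zeta_t=w_t\Delta_t+w_{t-1}\hat u_t-\zeta_{t-1}-e_t=w_t\Delta_t+(\tau-t)e_t=(\tau-t)e_{t+1}.
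\]
By \eqref{eq:lag}, $\zeta_{t-1}+e_t$ is a convex combination of $\zeta_{t-1}$ and $w_{t-1}\hat u_t$. For $t<\tau$ we have $w_t\ge w_{t-1}$, so induction gives $\|\zeta_t\|\le sw_t$. At $t=\tau$, \eqref{eq:lag} and $w_\tau=0$ give $\zeta_\tau=0$. After the last visit $\zeta_t$ stays zero.

Next we define $q_t$ with $\|q_t\|\le sp_t$, starting from $q_0=0$. Abbreviate $(Y,q,\zeta)=(Y_{t-1},q_{t-1},\zeta_{t-1})$ and let
\[
R_t:=F_t'(Y+q-\zeta)-F_t(Y)+\zeta_t-e_t .
\]
Using \eqref{eq:zeta} and $u_t(Y)=v_t\hat u_t$, we can write
\[
R_t=\big[F_t'(Y+q-\zeta)-F_t'(Y-\zeta)\big]+\big[F_t'(Y-\zeta)-F_t'(Y)+\zeta\big]+(v_t+w_t-w_{t-1})\hat u_t .
\]
The two brackets have norms at most $Lsp_{t-1}$ and $(1-c)sw_{t-1}$, by (F1) and (F2); both vanish at $t=1$. The last coefficient is nonnegative by \eqref{eq:sched}. Hence
\[
\|R_t\|\le s(Lp_{t-1}+v_t+w_t-cw_{t-1})=s(a_t+p_t).
\]
Put $q_t:=p_tR_t/(a_t+p_t)$, with $q_t=0$ if $a_t+p_t=0$, and $\xi_t:=q_t-R_t-e_t$. Then $\|q_t\|\le sp_t$ and $\|\xi_t+e_t\|\le sa_t$. All of these sequences are bounded and predictable. Finally, $\widetilde Y_t:=Y_t+q_t-\zeta_t$ satisfies $\widetilde Y_0=Y_0$ and $\widetilde Y_t=F_t'(\widetilde Y_{t-1})+N_t+\xi_t$. Since $p_T=w_T=0$, we obtain $Y_T=\widetilde Y_T=\Psi(N+\xi)$.
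\end{proof}

From now on $Y_t$, $e_t$ and $\xi_t$ are regarded as fixed functions of $N$, so that they can be evaluated under other laws of $N$. Norms and inner products without a time index are taken in $\R^{nT}$. Set
\begin{equation}\label{eq:mu}
\mu:=\frac s\sigma\|a\|+\eta_F\sqrt{E_w\log(2\ell)}.
\end{equation}

\begin{lemma}\label{lem:energy}
Let $Q$ be a law on $\R^{nT}$ with $x:=\sqrt{2\KL(Q\|P)}<\infty$. Then
\[
\big(\Ex_Q\|\xi\|^2\big)^{1/2}\le\sigma(\mu+2\eta x),\qquad \Ex_Q\langle\xi,N\rangle\le\sigma^2x(\mu+2\eta x).
\]
\end{lemma}

\begin{proof}
Let $\gamma=\mathcal N(0,\sigma^2I)$ on $\R^n$. We use Talagrand's inequality $W_2^2(\pi,\gamma)\le2\sigma^2\KL(\pi\|\gamma)$ \cite{Tal}, and the Gaussian Poincar\'e inequality $\Ex_\gamma\|\psi-\Ex_\gamma\psi\|^2\le\sigma^2\Ex_\gamma\|D\psi\|_F^2$ for Lipschitz $\psi$.

Construct pairs $(N_j,\bar N_j)$ in order. Given the $\sigma$-field $\mathcal G_{j-1}$ generated by the earlier pairs, draw the next pair from a $W_2$-optimal coupling of $Q(\,\cdot\mid N_1,\dots,N_{j-1})$ and $\gamma$. Then $N\sim Q$, and $\bar N_j$ has law $\gamma$ and is independent of $\mathcal G_{j-1}$. Talagrand's inequality and the chain rule for relative entropy give
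\begin{equation}\label{eq:T2}
\Ex\|N-\bar N\|^2\le\sigma^2x^2.
\end{equation}
With $Y$ still computed from $N$, let
\[
\bar\Delta_j:=\psi_j(F_j(Y_{j-1})+\bar N_j)-\psi_{j-1}(Y_{j-1}),
\]
and define $\bar e$ by \eqref{eq:e} with $\bar\Delta_j$ in place of $\Delta_j$. The $\bar\Delta_j$ are martingale differences for $(\mathcal G_j)$. By \eqref{eq:psi} and the Poincar\'e inequality, $\Ex\|w_j\bar\Delta_j\|^2\le\sigma^2\eta_F^2$. The index $j$ occurs in $\tau-j$ of the vectors $\bar e_t$, so orthogonality gives
\[
\sum_{\tau^-<t\le\tau}\Ex\|\bar e_t\|^2=\sum_{\tau^-<j<\tau}\frac{\Ex\|w_j\bar\Delta_j\|^2}{\tau-j}\le\sigma^2\eta_F^2\sum_{i=1}^{\ell-1}\frac1i\le\sigma^2\eta_F^2\log(2\ell).
\]
Only $E_w$ windows contribute.

By \eqref{eq:psi} we also have $\|w_j(\Delta_j-\bar\Delta_j)\|\le\eta\|N_j-\bar N_j\|$. The transposed form of Hardy's inequality states that $\sum_{i\ge1}(\sum_{r\ge i}y_r/r)^2\le4\sum_{r\ge1}y_r^2$. Applying it in each window, with $r=\tau-j$ and $i=\tau-t+1$, gives $\|e-\bar e\|\le2\eta\|N-\bar N\|$. Now $\|\xi\|\le s\|a\|+\|\bar e\|+\|e-\bar e\|$ by Lemma~\ref{lem:shift}, and the first claim follows from \eqref{eq:T2} and the triangle inequality in $L^2$.

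Since $\xi$ is predictable, $\Ex\langle\xi,\bar N\rangle=0$. Thus $\Ex\langle\xi,N\rangle=\Ex\langle\xi,N-\bar N\rangle$, and the second claim follows from the first, \eqref{eq:T2} and the Cauchy--Schwarz inequality.
\end{proof}

These estimates yield the privacy guarantees for a given schedule.

\begin{proposition}\label{prop:general}
Let $\mu$ be as in \eqref{eq:mu}.
\begin{itemize}
\item[(a)] If $\alpha>1$ and $4(\alpha-1)\eta(1+\eta)<1$, then
\[
D_\alpha(Y_T\|Y_T')\le\frac{\alpha\mu^2}{2\,[1-4(\alpha-1)\eta(1+\eta)]}.
\]
\item[(b)] With $\mu'=\mu+2\eta\sqrt{2\log(1/\delta_0)}$, every Borel set $S$ satisfies
\[
\Pb(Y_T\in S)\le e^\varepsilon\,\Pb(Y_T'\in S)+\delta_{\mu'}(\varepsilon)+\delta_0 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) Because $\xi$ is predictable, $N\mapsto N+\xi$ is a bijection that preserves Lebesgue measure: it translates each block by a function of the earlier blocks. Let $\widetilde P$ be the law of $N+\xi$ when $N\sim P$. The logarithm of $d\widetilde P/dP$ at the point $N+\xi$ is therefore
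\[
\Lambda:=\sigma^{-2}\big(\langle\xi,N\rangle+\|\xi\|^2/2\big).
\]
Put $\beta=\alpha-1$. Lemma~\ref{lem:shift} and data processing give $\beta D_\alpha(Y_T\|Y_T')\le\log\Ex_Pe^{\beta\Lambda}$. Let $Q$ have density proportional to $e^{\beta\Lambda}$ with respect to $P$. Since $\xi$ is bounded, $Q$ is well defined and $x=\sqrt{2\KL(Q\|P)}$ is finite. By Lemma~\ref{lem:energy},
\begin{align*}
\log\Ex_Pe^{\beta\Lambda}=\beta\,\Ex_Q\Lambda-\frac{x^2}2
&\le\beta x(\mu+2\eta x)+\frac\beta2(\mu+2\eta x)^2-\frac{x^2}2\\
&=\frac\beta2\big(\mu+(1+2\eta)x\big)^2-\frac\alpha2x^2
\ \le\ \frac{\alpha\beta\mu^2}{2\,[\alpha-\beta(1+2\eta)^2]}.
\end{align*}
The last step maximizes a concave quadratic in $x$. It remains to note that $\alpha-\beta(1+2\eta)^2=1-4\beta\eta(1+\eta)$.

(b) Let $B=\{\|\xi\|>\sigma\mu'\}$. If $P(B)>0$, Lemma~\ref{lem:energy} with $Q=P(\,\cdot\mid B)$ gives $\mu'<\mu+2\eta\sqrt{2\log(1/P(B))}$. Hence $P(B)\le\delta_0$.

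We now stop and pad the shift, as in fully adaptive Gaussian composition \cite{ST}. Let $\xi_t^\circ=\xi_t$ if $\sum_{j\le t}\|\xi_j\|^2\le(\sigma\mu')^2$, and $\xi^\circ_t=0$ otherwise. Append an independent noise vector $N_{T+1}$ and a predictable $\xi^\circ_{T+1}$ that makes $\|\xi^\circ\|=\sigma\mu'$ identically. Conditioning one step at a time gives
\[
\Ex\exp\big(\beta\sigma^{-2}\langle\xi^\circ,N\rangle-\beta^2\mu'^2/2\big)=1\qquad\forall\beta\in\R .
\]
So the variable $\Lambda^\circ$ associated with $\xi^\circ$ has law $\mathcal N(\mu'^2/2,\mu'^2)$. For every Borel set $S'$, it follows that
\[
\Pb(N+\xi^\circ\in S')-e^\varepsilon\,\Pb(N\in S')\le\Ex(1-e^{\varepsilon-\Lambda^\circ})_+=\delta_{\mu'}(\varepsilon).
\]
Outside $B$ we have $Y_T=\Psi(N+\xi^\circ)$, where $\Psi$ ignores the appended block. Take $S'=\Psi^{-1}(S)$.
\end{proof}

\subsection{SGD operator analysis}

Let $f$ satisfy (A2), and for $x,y\in\dom h$ put $d=x-y$ and $\Delta=\nabla f(x)-\nabla f(y)$. Near the segment $[x,y]$, mollifications of $f$ have Hessians between $-mI$ and $MI$. Integrating along the segment and passing to the limit gives
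\begin{equation}\label{eq:ball}
\Big\|\Delta-\frac{M-m}2d\Big\|\le\frac{M+m}2\|d\| .
\end{equation}
In particular, $\nabla f$ is $M$-Lipschitz. The next lemma identifies $L_*$. Its second part is used for the lower bound.

\begin{lemma}\label{lem:plane}
Let $\lam M\le1$.
\begin{itemize}
\item[(a)] If $n\ge2$ and $\|d\|=1$, the maximum of $\|d-\lam\Delta/2\|+\lam\|\Delta\|/2$ over the ball \eqref{eq:ball} is $L_*$.
\item[(b)] On $\R^2$ there are a rank-one orthogonal projection $\Pi$ and a symmetric matrix $H$ with $-mI\preceq H\preceq MI$ such that $\|I-\lam\Pi H\|\ge L_*$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $m=M$, the maximum is $1+\lam m$, attained at $\Delta=-md$. Let $m<M$. By convexity the maximum is attained on the boundary sphere. There $r:=\|\Delta\|$ satisfies $r^2=(M-m)\langle\Delta,d\rangle+mM$ and ranges over $[m,M]$. The objective equals
\[
G(r)=\sqrt{A-Br^2}+\frac{\lam r}2,\qquad A=1+\frac{\lam mM}{M-m},\qquad B=\frac\lam{M-m}-\frac{\lam^2}4>0.
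\]
The function $G$ is concave on $[0,\sqrt{A/B}]$, with $G(m)=1+\lam m\ge1=G(M)$. Also $G'(m)=\lam/2-Bm/(1+\lam m/2)$, which is positive exactly when $(M-m)(1+\lam m)>2m$. If $G'(m)\le0$, the maximum over $[m,M]$ is $G(m)$. Otherwise the unconstrained maximizer lies in $(m,M)$, and by Cauchy--Schwarz the maximum is $\sqrt{A(1+\lam^2/(4B))}$. In both cases this is $L_*$.

(b) The circle with diameter $[0,y]$ consists of the points $\Pi y$, where $\Pi$ ranges over the rank-one orthogonal projections. Hence a boundary maximizer in (a) has the form $\Delta=Hd$ with $H=-mI+(M+m)\Pi'$. As $\Pi$ varies, $d-\lam\Pi\Delta$ traces the circle with center $d-\lam\Delta/2$ and radius $\lam\|\Delta\|/2$. This circle contains a point of norm $L_*$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:lip}}

\begin{proof}
We may embed $\R$ in $\R^2$ if $n=1$. In Lemma~\ref{lem:plane}(a), the point $\Delta=-md$ is feasible and all feasible points have norm at most $M$. This gives $1+\lam m\le L_*\le1+\lam M$.

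(a) Since $A_t$ is an average over the batch, it suffices to treat one loss. Let $\Delta^c=\Clip(\nabla f(x))-\Clip(\nabla f(y))$. Firm nonexpansiveness of $\Clip$ means that $\|\Delta^c-\Delta/2\|\le\|\Delta\|/2$. Therefore
\[
\|d-\lam\Delta^c\|\le\|d-\lam\Delta/2\|+\lam\|\Delta\|/2\le L_*\|d\| .
\]

(b) In both cases $\Delta^c=\vartheta\Delta$ for some $\vartheta\in[0,1]$. For a generalized linear loss, this is because all gradients lie on one line through the origin, on which $\Clip$ is monotone and nonexpansive. The ball \eqref{eq:ball} contains $0$ and $\Delta$, so it contains $\Delta^c$. Thus
\[
\|d-\lam\Delta^c\|\le\Big(1-\frac{\lam(M-m)}2+\frac{\lam(M+m)}2\Big)\|d\|=(1+\lam m)\|d\|.
\]

(c) Let $x=\prox_{\lam h}(y)$ and $x'=\prox_{\lam h}(y')$ with $y\neq y'$. Put $d=x-x'$, $g=\lam(\nabla h(x)-\nabla h(x'))$ and $\nu=\lam M_h$. Then $y-y'=d+g$, and $d\ne0$. The increment of $A_t\circ\prox_{\lam h}-\Id$ has norm at most $\lam M\|d\|+\|g\|$, which settles the case $\nu=0$. For $\nu>0$, write $\|g\|=\nu r\|d\|$ with $r\in[0,1]$. Cocoercivity of $\nabla h$ gives $\langle g,d\rangle\ge\|g\|^2/\nu$, so
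\[
\frac{\lam M\|d\|+\|g\|}{\|d+g\|}\le\frac{\lam M+\nu r}{\sqrt{1+\nu(2+\nu)r^2}}.
\]
The derivative of the right side in $r$ has the sign of $1-\lam M(2+\nu)r\ge0$. Its maximum is therefore its value at $r=1$, which is $(\lam M+\nu)/(1+\nu)=1-c$.
\end{proof}

\subsection{RDP bounds}

It remains to choose the schedule. The following lemma is proved in Appendix~\ref{app:sched}.

\begin{lemma}\label{lem:sched}
Let $0\le c<1\le L$ and $cL\le1$.
\begin{itemize}
\item[(a)] Some schedule with $w\equiv0$ has cost $\Gamma(L,0)$, and
\[
\Gamma(L,0)=(|\V|-1)\theta_L(\ell)+\theta_L(T+1-\max\V).
\]
\item[(b)] If $c>0$, some schedule has cost $\Gamma(L,c)$.
\item[(c)] If $c>0$, some schedule with $E_w\le1$ has cost at most $\overline\Gamma(L,c)$. Moreover $\Gamma\le\overline\Gamma$, and $\overline\Gamma\le9\Gamma$ if $T\in\V$.
\end{itemize}
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:main}}

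\begin{proof}
Let $F_1$ be the constant map $A_1(X_0)$, let $F_t=A_t\circ\prox_{\lam h}$ for $t\ge2$, and define $F_t'$ in the same way from the second dataset. Then $X_T=\prox_{\lam h}(Y_T)$ and $X_T'=\prox_{\lam h}(Y_T')$, so it suffices to compare $Y_T$ with $Y_T'$. At a visit $t\ge2$,
\[
u_t=\frac\lam b\big(\Clip\circ\nabla f_{i^*}-\Clip\circ\nabla f_{i^*}'\big)\circ\prox_{\lam h}.
\]
At a visit $t=1$ the same formula holds with the constant map $X_0$ in place of $\prox_{\lam h}$. At all other steps $u_t=0$. By Proposition~\ref{prop:lip}, (F1) holds with $s=2\lam C/b$, and $s/\sigma=\mu_0$.

For part (a), apply Proposition~\ref{prop:general}(a) to the schedule of Lemma~\ref{lem:sched}(a), with $\eta=\eta_F=0$. The second inequality and its equality case follow from $\theta_L(r)\le\theta_L(1)=1$.

For part (b), we have $0<c<1$ and $cL\le(1-\lam M)(1+\lam M)\le1$. Proposition~\ref{prop:lip}(c) and the closure properties of $\mathcal L$ give (F2) with $\eta=2\lam M/b$ and $\eta_F=2\lam M_F/b$. Since $\eta\le1$, we have $4\eta(1+\eta)\le16\lam M/b$. Now apply Proposition~\ref{prop:general} to the schedule of Lemma~\ref{lem:sched}(b), for which $E_w\le E$, and to that of Lemma~\ref{lem:sched}(c). Both conclusions of the proposition are monotone in $\mu$.
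\end{proof}

\section{Choice of schedules}\label{app:sched}

This appendix proves Lemma~\ref{lem:sched}. Let $\mathcal K$ be the cone in \eqref{eq:Gamma}, with $0$ included. Its elements are nonnegative, since $c<L$. For $\tilde a\in\mathcal K$ and any schedule, summation by parts gives
\[
\langle\tilde a,a\rangle=\langle\tilde a,v\rangle+\sum_{t<T}p_t(L\tilde a_{t+1}-\tilde a_t)+\sum_{t<T}w_t(\tilde a_t-c\tilde a_{t+1})\ge\langle\tilde a,v\rangle .
\]
By Cauchy--Schwarz, every schedule costs at least $\Gamma(L,c)$.

We use two elementary blocks. Each satisfies \eqref{eq:sched} with $v$ the indicator of a single visit $\tau$, and all entries not specified are zero.
\begin{itemize}
\item The \emph{later block} of length $r\le T+1-\tau$ has $a_{\tau+j}=\theta_L(r)L^{-j}$ for $0\le j<r$, and $p_t=\sum_{i>t}L^{t-i}a_i$ for $t\ge\tau$. Its cost is $\theta_L(r)$. This is the choice made in \cite{KR}.
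\item For $c>0$, the \emph{earlier block} of length $r\le\min\{\tau,\ell\}$ has $a_{\tau-j}=\theta_{1/c}(r)c^j$ for $0\le j<r$, and $w_t=\sum_{i\le t}c^{t-i}a_i$ for $t<\tau$. Its cost is $\theta_{1/c}(r)$. These are the weights of \cite{AC}. The last condition in \eqref{eq:sched} holds because $w_t+v_t=a_t\sum_{j=0}^{t-\tau+r-1}c^{2j}$ for $\tau-r<t\le\tau$.
\end{itemize}
A sum of blocks, one for each visit, is a schedule. The costs add if the sequences $a$ of the blocks have disjoint supports.

\begin{proof}[Proof of Lemma~\ref{lem:sched}]
(a) Use a later block of length $\ell$ at each visit but the last, and one of length $T+1-\max\V\le\ell$ at the last. This has the stated cost. Since $\theta_L(r)$ is nonincreasing in $r$, the resulting $a$ lies in $\mathcal K$ for $c=0$. Also $\langle a,v\rangle=\|a\|^2$. Hence $\Gamma(L,0)\ge\|a\|^2$, and the reverse inequality was shown above.

(b) Let $a$ maximize $\langle v,a\rangle-\|a\|^2/2$ over $\mathcal K$. Optimizing along rays gives $\|a\|^2=\Gamma(L,c)>0$. Since $c>0$, every $a_t$ is positive. The constraints are linear, so there are Lagrange multipliers $p_t\ge0$ for $a_t\le La_{t+1}$ and $w_t\ge0$ for $ca_{t+1}\le a_t$. Extend them by zero to $t=0$ and $t=T$. Stationarity is the identity in \eqref{eq:sched}, and complementary slackness gives
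\begin{equation}\label{eq:cs}
w_t>0\quad\Longrightarrow\quad a_t=ca_{t+1}\ \text{ and }\ p_t=0 .
\end{equation}
We verify the other two conditions in \eqref{eq:sched}.

Suppose that $w_\tau>0$ at some visit, and take the first such $\tau$. Let $t_0<\tau$ be the last earlier index with $w_{t_0}=0$, so that $\tau-t_0\le\ell$. Put $S=\sum_{j=0}^{\ell-1}c^{2j}$. For $t_0<t\le\tau$, stationarity and \eqref{eq:cs} give $w_t\le cw_{t-1}+a_t-v_t$ and $a_t=c^{\tau-t}a_\tau$. Hence $0<w_\tau\le Sa_\tau-1$. We claim that $w_t>0$ for all $\tau\le t\le T$, which contradicts $w_T=0$. Assume $w>0$ on $[\tau,t-1]$. Then
\[
w_t-p_t=cw_{t-1}+a_t-v_t,
\]
which is positive if $t$ is not a visit. If $t$ is a visit, then $t-\ell\ge\tau$ and $a_t\ge a_\tau$. Unrolling $\ell$ steps gives $w_t-p_t=c^\ell w_{t-\ell}+Sa_t-1>0$. This proves the claim, and so $v_tw_t=0$ for all $t$.

Next, $w_t\le a_t/(1-c^2)$ for all $t\in[T]$. Indeed, if $w_t>0$, then $w_t\le a_t+cw_{t-1}$, and by induction and \eqref{eq:cs} we have $w_{t-1}\le ca_t/(1-c^2)$. Whenever $w_{t-1}>0$, this last inequality and $p_{t-1}=0$ give
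\[
w_t+v_t=a_t+cw_{t-1}+p_t\ge\Big(\frac{1-c^2}c+c\Big)w_{t-1}=\frac{w_{t-1}}c .
\]
Thus $(p,w)$ is a schedule.

(c) Let $r=\lceil\ell/2\rceil$, so that $\ell\le2r\le\ell+1$. If $|\V|\ge2$, use an earlier block of length $r$ at the last visit, a later block of length $r$ at the visit before it, and later blocks of length $\ell$ at the others. The supports are disjoint, and by \eqref{eq:theta} the cost is
\[
(|\V|-2)\theta_L(\ell)+\theta_L(r)+\theta_{1/c}(r)\le\overline\Gamma(L,c).
\]
If $\V=\{\tau\}$, then $\tau+(T+1-\tau)\ge2r$, so one of the two blocks of length $r$ is available. As $L\le1/c$, it costs at most $2/\ell+1-c^2\le\overline\Gamma(L,c)$. In both cases $E_w\le1$, and $\Gamma\le\overline\Gamma$ follows.

Finally, let $T\in\V$. The sequence $a_t=L^{-\operatorname{dist}(t,\V)}$ lies in $\mathcal K$ and has $\|a\|^2\le2E/\theta_L(\ell)$, so $\Gamma\ge E\theta_L(\ell)/2$. The sequence $a_t=c^{T-t}$ gives $\Gamma\ge1-c^2$. By \eqref{eq:theta}, $\overline\Gamma\le4E\theta_L(\ell)+1-c^2\le9\Gamma$.
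\end{proof}

\section{Derivation of the lower bounds}\label{app:lower}

\subsection{The large-batch limit}

The hard instance has a signal variable $y\in\R^2$ and a clock variable $\omega\in\R$. A linear term in $h$ advances the clock by about $K$ at each step. The following lemma lets a single loss act as a different quadratic at each reading of the clock.

\begin{lemma}\label{lem:glue}
Let $\kappa_-\le0<\kappa_+$, and let $Q_t$, for $t$ in a finite set of integers, be quadratic polynomials on $\R^2$ whose Hessians have spectrum in $(\kappa_-,\kappa_+)$. Fix a bounded set $U\subset\R^2$. For all large $K$, there is a smooth function on $\R^2\times\R$ whose Hessian has spectrum in $[\kappa_-,\kappa_+]$ everywhere, and which equals
\[
Q_t(y)+\tfrac12K^{-3/2}\omega^2\qquad\text{for }y\in U,\ |\omega-tK|\le K/4 .
\]
\end{lemma}

\begin{proof}
Let $Q_*(y)=\kappa_+\|y\|^2/4$. Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_R(y)=\chi(R^{-1}\log\|y\|)$, with $\chi_R(0)=1$, and $\widetilde Q_t=Q_*+\chi_R(Q_t-Q_*)$. The first and second derivatives of $\chi_R$ are supported in $\{\|y\|\ge e^R\}$, where they are $O(R^{-1}\|y\|^{-1})$ and $O(R^{-1}\|y\|^{-2})$. Hence, uniformly in $y$,
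\[
\nabla^2\widetilde Q_t=(1-\chi_R)\nabla^2Q_*+\chi_R\nabla^2Q_t+O(1/R).
\]
Fix $R$ so large that $\widetilde Q_t=Q_t$ on $U$ and all these Hessians have spectrum in $[\kappa_-+\beta,\kappa_+-\beta]$ for some $\beta>0$.

Let $\{\pi_t\}$ be a smooth nonnegative partition of unity on $\R$, with bounded derivatives and $\pi_t=1$ on $[t-\frac14,t+\frac14]$. Consider
\[
\sum_t\pi_t(\omega/K)\widetilde Q_t(y)+\tfrac12K^{-3/2}\omega^2 .
\]
The $yy$ block of its Hessian has spectrum in $[\kappa_-+\beta,\kappa_+-\beta]$. Since each $\widetilde Q_t-Q_*$ has compact support, the mixed block is $O(K^{-1})$ and the $\omega\omega$ entry is $K^{-3/2}+O(K^{-2})$, uniformly. After subtracting $\kappa_-I$, the Schur complement of the $yy$ block is at least $K^{-3/2}-O(K^{-2})$, which is positive for large $K$. The upper bound $\kappa_+$ holds because the entries outside the $yy$ block tend to zero uniformly.
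\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. In case (b) we use $M_F=M\sqrt n=o(b)$, so that $\rho\to0$. We prove the two lower bounds together, writing $M_h=\infty$ and $c=0$ in case (a). It suffices to take $n=3$, since the functions can be extended as constants in any further coordinates.

Fix positive numbers $a_t$ with $c<a_{t-1}/a_t<L_*$ for $2\le t\le T$. Such sequences are dense in the cone in \eqref{eq:Gamma}. It is therefore enough to show that
\begin{equation}\label{eq:goal}
\liminf_{b\to\infty}\ \sup D_\alpha(X_T\|X_T')\ge\frac{2\alpha}{z^2}\,\frac{(\sum_{t\in\V}a_t)^2}{\sum_ta_t^2}.
\end{equation}

\emph{Step 1: the Jacobians.} Consider triples $(g,H,\nu)$, where $g\in\R^2$ has $\|g\|>C$, the symmetric matrix $H$ has spectrum in $(-m,M)$, and $\nu\in(0,M_h)$. If $M_h=0$, take $\nu=0$. These triples form a connected set. Put
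\[
J(g,H,\nu):=\frac{I-\lam\,D\Clip(g)\,H}{1+\lam\nu},\qquad D\Clip(g)=\frac C{\|g\|}\Big(I-\frac{gg^\top}{\|g\|^2}\Big).
\]
For any unit vector $\ba$, the continuous function $\|J^\top\ba\|$ takes every value in $(c,L_*)$. Indeed, it approaches $c$ when $g\perp\ba$, $\|g\|\downarrow C$, $H\to MI$ and $\nu\to M_h$. For the other end, conjugate the pair $(\Pi,H)$ of Lemma~\ref{lem:plane}(b) by a rotation so that $\ba$ is a top left singular vector of $I-\lam\Pi H$. Then approach this matrix, with $g\in\ker\Pi$, $\|g\|\downarrow C$ and $\nu\to0$.

Start from a vector $\ba_T$ of norm $a_T$. Working backward, choose triples $(g_t,H_t,\nu_t)$ with matrices $J_t$ such that $\ba_{t-1}:=J_t^\top\ba_t$ has norm $a_{t-1}$, for $t=T,\dots,2$. Choose the triples for $t=1$ and $t=T+1$ arbitrarily. Let $y_0=0$ and $y_t=y_{t-1}-\lam\Clip(g_t)$.

\emph{Step 2: the instance.} Let $U$ be an open ball that contains all $y_t$. Apply Lemma~\ref{lem:glue} with $(\kappa_-,\kappa_+)=(-m,M)$ to the families, indexed by $t\in[T]$,
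\begin{align*}
Q_{t-1}(y)&=\langle g_t,y\rangle+\tfrac12\langle H_t(y-y_{t-1}),y-y_{t-1}\rangle,\\
Q_{t-1}^\pm(y)&=\pm(C/a_t)\langle\ba_t,y\rangle+\tfrac M4\|y-y_{t-1}\|^2 .
\end{align*}
This gives losses $f$, $f^+$ and $f^-$ that satisfy (A2). If $M_h=0$, let $h(y,\omega)=-K\omega/\lam$. Otherwise, add to this linear function the function that Lemma~\ref{lem:glue} produces from $Q_t(y)=\frac12\nu_{t+1}\|y-y_t\|^2$, $t\in[T]$, with $\kappa_-=0$ and a finite $\kappa_+\in(\max_t\nu_t,M_h]$. Then $h$ is smooth, convex and admissible. Let $X_0=0$. Every record has loss $f$, except that record $i^*$ has loss $f^+$ in one dataset and $f^-$ in the other. None of these functions depends on $b$.

Let $A=\Id-\lam\Clip\circ\nabla f$, and define the noiseless path by $\bar X_0=0$, $\bar Y_t=A(\bar X_{t-1})$ and $\bar X_t=\prox_{\lam h}(\bar Y_t)$. If $M_h=0$, the proximal map is translation by $(0,K)$. Otherwise, its optimality condition shows that, in a neighborhood of $(y_t,(t-1)K)$ of fixed size,
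\[
\prox_{\lam h}(y,\omega)=\Big(y_t+\frac{y-y_t}{1+\lam\nu_{t+1}},\ \frac{\omega+K}{1+\lam K^{-3/2}}\Big).
\]
In both cases, induction on $t$ gives
\[
\bar Y_t=(y_t,(t-1)K)+O(K^{-1/2}),\qquad \bar X_t=(y_t,tK)+O(K^{-1/2}).
\]
So $\nabla f(\bar X_{t-1})\to(g_t,0)$ as $K\to\infty$, and $\Clip$ is smooth near this point. Hence, for large $K$ and $t\ge2$, the Jacobian $J_t^K$ of $A\circ\prox_{\lam h}$ at $\bar Y_{t-1}$ exists. As $K\to\infty$,
\begin{equation}\label{eq:Klim}
J_t^K\to\begin{pmatrix}J_t&0\\0&1\end{pmatrix}\quad(t\ge2),\qquad \Clip(\nabla f^\pm(\bar X_{t-1}))\to\pm\frac C{a_t}(\ba_t,0)\quad(t\ge1).
\end{equation}

\emph{Step 3: the limit in $b$.} Fix a large $K$. Write $N_t=\sigma G_t$ with standard Gaussian vectors $G_t$ that do not depend on $b$. Let $Y_t^\pm$ be the arguments of the proximal map in the two runs. At a visit, the gradient step differs from $A$ by $(\lam/b)(\Clip\circ\nabla f-\Clip\circ\nabla f^\pm)$, and $\lam/b=\sigma/(zC)$. As $b\to\infty$ we have $\sigma\to0$. First-order expansion and induction on $t$ then show that $(Y_t^\pm-\bar Y_t)/\sigma$ converges pointwise to $Z_t^\pm$, where
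\[
Z_t^\pm=J_t^KZ_{t-1}^\pm+G_t+\frac{v_t}{zC}\big[\Clip(\nabla f(\bar X_{t-1}))-\Clip(\nabla f^\pm(\bar X_{t-1}))\big],
\]
and the first term is absent at $t=1$. The two variables $\langle(\ba_T,0),Z_T^\pm\rangle$ are Gaussian with a common variance $s_K^2$ and with means at some distance $d_K$. Since $J_{t+1}^\top\cdots J_T^\top\ba_T=\ba_t$, \eqref{eq:Klim} gives
\[
s_K^2\to\sum_ta_t^2,\qquad d_K\to\frac2z\sum_{t\in\V}a_t\qquad(K\to\infty).
\]
The output determines $Y_T=X_T+\lam\nabla h(X_T)$. R\'enyi divergence satisfies data processing and is jointly lower semicontinuous under weak convergence \cite[Theorem~19]{vEH}. Therefore $\liminf_bD_\alpha(X_T\|X_T')\ge\alpha d_K^2/(2s_K^2)$ for this instance. Letting $K\to\infty$ proves \eqref{eq:goal}.
\end{proof}

\subsection{The Frobenius remainder}

Here the gradient of the last record oscillates on the scale of a single noise vector, so it cannot be predicted from earlier steps.

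\subsubsection{Proof of Theorem~\ref{thm:frob}}

\begin{proof}
Let all losses be zero, except that the last record of the first dataset has loss
\[
f(x)=M\sigma^2\sum_{j=1}^r\big(1-\cos(x_j/\sigma)\big).
\]
Its Hessian has operator norm at most $M$ and Frobenius norm at most $M\sqrt r$. Its gradient has norm at most $M\sigma\sqrt r\le C$, so it is never clipped. In each run the coordinates of the output are independent. After division by $\sigma$, each of the first $r$ coordinates is distributed in the two runs as
\[
U=Z-\epsilon\sin Z+G,\qquad U'=Z+G,
\]
where $\epsilon=\lam M/b\le1$, and $Z\sim\mathcal N(0,\ell-1)$ and $G\sim\mathcal N(0,1)$ are independent. By additivity, it suffices to show $D_\alpha(U\|U')\ge\alpha\epsilon^2/800$.

Taylor's formula gives $\cos(Z-\epsilon\sin Z)-\cos Z\ge(\epsilon-\epsilon^2/2)\sin^2Z$. Since $\Ex\sin^2Z\ge(1-e^{-2})/2$,
\[
\Ex\cos U-\Ex\cos U'\ge e^{-1/2}\cdot\frac\epsilon2\cdot\frac{1-e^{-2}}2\ge\frac\epsilon8 .
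\]
Let $0<t\le1/20$. The function $u\mapsto e^{t\cos u}-t\cos u$ has Lipschitz constant at most $t(e^t-1)\le t/16$, and $|U-U'|\le\epsilon$. Thus $\Ex e^{t\cos U}-\Ex e^{t\cos U'}\ge t\epsilon/16$. With $\Lambda_1(t)=\log\Ex e^{t\cos U}$ and $\Lambda_0(t)=\log\Ex e^{t\cos U'}$, it follows that
\begin{equation}\label{eq:gap}
\Lambda_1(t)-\Lambda_0(t)\ge e^{-t}t\epsilon/16\ge t\epsilon/20 .
\end{equation}
Also $\Lambda_0''\le1$, since it is the variance of a variable in $[-1,1]$. Hence, for all $t>0$, the derivative of $\Lambda_0(t)/t$ is $t^{-2}\int_0^tu\Lambda_0''(u)\,du\le1/2$.

Take $\vartheta=\epsilon/20$, so that $(\alpha-1)\vartheta\le1/20$. H\"older's inequality gives
\[
\Lambda_1((\alpha-1)\vartheta)\le\frac{\alpha-1}\alpha\big[D_\alpha(U\|U')+\Lambda_0(\alpha\vartheta)\big].
\]
Combining this with \eqref{eq:gap} and the derivative bound, we obtain
\[
\frac{D_\alpha(U\|U')}\alpha\ge\frac{\vartheta\epsilon}{20}+\frac{\Lambda_0((\alpha-1)\vartheta)}{\alpha-1}-\frac{\Lambda_0(\alpha\vartheta)}\alpha\ge\frac{\vartheta\epsilon}{20}-\frac{\vartheta^2}2=\frac{\epsilon^2}{800}.\qedhere
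\]
\end{proof}

\end{document}
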